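# On the Stability of Greedy Broadcast Scheduling with Network Coding: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cui, Chen and Ho showed that, under primary interference, two locally greedy hypergraph matching algorithms stabilize coded multicast at every rate strictly inside a fraction $1/\min\{K,\kappa\}$ of the capacity region. Here $K$ bounds the number of nodes in a broadcast link and $\kappa-1$ bounds the number of sinks in a session. We give a short, self-contained proof in their model, where hearing is symmetric and dropping receivers never lowers a rate. Ties are broken toward smaller broadcast links. One inequality on node prices handles both algorithms. For constant input rates, expanding one square then bounds every queue for all time. For arbitrary inputs, the same expansion bounds the average backlog, on each sample path, by that of isolated single-server queues. This yields stability under finite-state fading and random arrivals with bounded second moments, provided their conditional time averages converge uniformly.**

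***Index Terms*—Back-pressure, stability, wireless networks, broadcast advantage, network coding, hypergraph matching.**

## I. Introduction

Back-pressure scheduling attains the capacity of a wireless network, but it calls for a maximum weight schedule in every slot [2]. When one transmission can serve several receivers and each node has one transceiver, this is an NP-hard hypergraph matching problem. It is therefore important to know how much throughput a local rule retains.

Cui, Chen and Ho [1] answered this question for multicast with network coding. Their Algorithm 1 repeatedly activates a locally heaviest broadcast link, and their Algorithm 2 does the same with weight per node. Let $\rho=\min\{K,\kappa\}$, where $K$ bounds the number of nodes in a broadcast link and $\kappa-1$ is the largest number of sinks in a session. Both algorithms obtain at least $1/\rho$ of the optimal weight [1, Ths. 3 and 4]. The main theorem states that both stabilize every rate vector strictly inside $1/\rho$ times the capacity region [1, Th. 5]. Its proof uses one induction for each algorithm, a multi-slot drift estimate for the whole network taken from [3], and a drift lemma taken from [4].

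In this paper, we prove all three theorems without these tools. We keep the model of [1], including symmetric hearing, and we break ties toward smaller broadcast links. This convention has no effect under the distinct-weight assumption of [1]. The proof rests on two observations.

First, let each active broadcast link share its weight equally among its nodes, and call the shares *prices*. Under either algorithm, every broadcast link in the network contains a node whose price is at least $1/\rho$ of that link's weight. This compares the greedy schedule directly with any feasible flow, so no optimal matching is needed. Stability at constant input rates follows by expanding a square.

Second, fluctuations can be subtracted from the queues before squaring. If $q$ is the queue vector and $z$ is the backlog of isolated single-server queues fed by the same arrivals, then the same one-slot calculation applies to $q-z$. The network argument is thus deterministic even when traffic and channels are random. Probability is used only for one scalar recursion.

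Section II discusses earlier work. Sections III and IV set up the model and the queue dynamics, Section V analyzes the two algorithms, and Section VI concludes. The message complexity and the randomized algorithms of [1] are separate results that we do not treat.

## II. Related Work

Back-pressure and its quadratic potential are due to Tassiulas and Ephremides [2]. Time-varying channels are treated in [4], and multicast network coding in [3]. Lin and Shroff [5] study how an approximate schedule scales the supported region. Walton and Xu [6] interpret the quadratic argument as Blackwell approachability. The last step of our Theorem 2 is this classical argument.

The locally heaviest rule for graphs is due to Preis [7], with a distributed version by Hoepman [8]. A short charging proof of the ratio $1/K$ for hypergraphs appears in [9, Lemma 1]. Greedy is compared with fractional matchings in [10], and node prices are used as dual variables in [11]. Our Proposition 2 applies this standard technique in a form that covers both algorithms and both parameters at once.

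The shortest earlier route that we know to [1, Th. 5] combines such charging arguments with the multi-slot network drift analysis of [3], [4]. The main saving here is the removal of that analysis.

Sample-path bounds also have precedents. Neely [12] treats arbitrary traffic and channels through a multi-slot lookahead benchmark. Comparison with the queues of a reference system is familiar from adversarial routing, see, e.g., [13]. Sharifnassab, Tsitsiklis and Golestani [14] bound the distance between exact max-weight queues and a fluid trajectory, even outside the capacity region, by a much deeper argument. Theorem 3 below is in the same spirit. It needs slack, but it applies to greedy schedules and takes a few lines.

## III. Preliminaries

### A. Network Model

The network is a finite directed hypergraph. A hyperarc $e=(i,J)$ broadcasts from node $i$ to a nonempty set $J$ of other nodes at rate $r_e$ per slot, where $0<r_e\le R$. We identify $e$ with its node set $\{i\}\cup J$ when writing $v\in e$ or $|e|$, and we assume $|e|\le K$. A *link* is a hyperarc with one receiver. The model of [1, Sec. V] has the following two properties.

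- **(A1)** If $(i,J)$ is a hyperarc and $\emptyset\ne J'\subseteq J$, then $(i,J')$ is a hyperarc with at least the same rate.
- **(A2)** The reverse of a link is a link, possibly with a different rate.

We take the network to be connected. This loses nothing, since components do not interact and a session with positive rates lies in one component.

Under primary interference, the hyperarcs active in a slot form a *matching*, i.e., no two of them share a node. The channel is fixed until Section V-D.

### B. Network Coding

Session $m$ has sources $\mathcal S_m$ and sinks $\mathcal T_m$. Put
$$\kappa=1+\max_m|\mathcal T_m|,\qquad \rho=\min\{K,\kappa\}\ge2 .$$
A *commodity* is a triple $(m,s,t)$ with $s\in\mathcal S_m$ and $t\in\mathcal T_m$. Every node $i\ne t$ keeps a queue of length $q_i^{mst}\ge0$ for it, and $q_t^{mst}=0$. With $N$ queues in all, $q$ is a vector in $\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf 1$ for the all-ones vector.

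A *flow* sends $g_{ej}^{mst}\ge0$ units of commodity $(m,s,t)$ over $e=(i,J)$ to $j\in J$. Coding lets the sinks of one session share a transmission. Hence the flow fits into time shares $\alpha_e\ge0$ if there are numbers $f_e^m$ with
$$\sum_{s,\,j\in J}g_{ej}^{mst}\le f_e^m\quad\forall e,m,t,\qquad\quad \sum_m f_e^m\le\alpha_er_e\quad\forall e.\tag{1}$$
Its *net outflow* $u\in\mathbb R^N$ records, at each queue, the amount leaving minus the amount entering.

Source rates $x^{ms}\ge0$ are identified with the vector $x\in\mathbb R^N$ that equals $x^{ms}$ at the queues that $s$ keeps for the commodities $(m,s,t)$, and zero elsewhere. The capacity region $\Lambda$ of [1] consists of the rate vectors that are net outflows of flows satisfying (1), with $\alpha$ a convex combination of indicator vectors of matchings. Every such $\alpha$ obeys
$$\sum_{e\ni v}\alpha_e\le1\quad\text{for every node }v.\tag{2}$$

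Let $\mathcal F$ be the set of net outflows of all flows satisfying (1) and (2). Then $\Lambda\subseteq\mathcal F$. The set $\mathcal F$ is convex and contains $0$, and its vectors have entries in $[-R,R]$.

## IV. Back-Pressure with Broadcast Advantage and Network Coding

In this section, we describe one slot of the policy of [1] for a given matching $M$. The congestion prices of [1] are a fixed multiple of the queue lengths, so we work with the latter.

*Session Scheduling:* The weight of $e=(i,J)$ is
$$w_e=r_e\max_m\sum_{t\in\mathcal T_m}\ \max_{s,\,j\in J}\big[q_i^{mst}-q_j^{mst}\big]^+,\tag{3}$$
and the weight of the schedule is $W=\sum_{e\in M}w_e$. Each $e\in M$ serves a maximizing session $m$. For each sink $t$ with a positive term in (3), it picks a maximizing pair $(s,j)$ and makes one *transfer*. The queue $q_i^{mst}$ loses $\min\{r_e,q_i^{mst}\}$, and the queue $q_j^{mst}$ gains at most $r_e$. This allows for padding with dummy data.

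*Queue Update:* Let $d(\tau)$ be the net decrease caused by the transfers in slot $\tau$, and let $A(\tau)\ge0$ be the vector of arrivals. Then
$$q(\tau+1)=q(\tau)+A(\tau)-d(\tau).\tag{4}$$

*Proposition 1:* (i) If a flow satisfies (1) and has net outflow $u$, then $\langle q,u\rangle\le\sum_e\alpha_ew_e$.

(ii) The entries of $d$ lie in $[-R,R]$, and $\langle q,d\rangle\ge W-NR^2$.

*Proof:* (i) Collecting terms by hyperarc and using (1) and (3),
$$\langle q,u\rangle=\sum_{e=(i,J)}\sum_{m,t}\sum_{s,\,j\in J}g_{ej}^{mst}\big(q_i^{mst}-q_j^{mst}\big)\le\sum_{e,m}f_e^m\frac{w_e}{r_e}\le\sum_e\alpha_ew_e .$$

(ii) A node lies in at most one active hyperarc, and the transfers on that hyperarc concern different sinks. So each queue takes part in at most one transfer. This bounds the entries of $d$ and shows that there are at most $N$ transfers. A transfer from a queue of length $a$ to one of length $b$ contributes at least
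$$a\min\{r_e,a\}-br_e\ge r_e(a-b)-R^2$$
to $\langle q,d\rangle$. The terms $r_e(a-b)$ add up to $W$. □

## V. Link Scheduling

### A. Problem Formulation

Algorithm 1 ranks hyperarcs by $w_e$, and Algorithm 2 ranks them by $w_e/|e|$. Ties go to the hyperarc with fewer nodes, and are then settled by a fixed order.

*Definition 1* (**local optimal rule**): Start with $M=\emptyset$. A hyperarc *remains* if it meets no member of $M$. While some hyperarc remains, add to $M$ a remaining hyperarc that outranks all other remaining hyperarcs that it meets.

*Remark:* In [1] this rule is carried out by messages. Each unmatched node announces its best hyperarc, and abandons it only on hearing that one of its nodes is matched elsewhere. A hyperarc $e$ is added once all its nodes have announced it.

This agrees with Definition 1. A remaining hyperarc that meets $e$ at $v$ was open to $v$ when $v$ announced $e$, so it ranks no higher than $e$. If two added hyperarcs overlapped, their common node would have abandoned one of them, say $e$, before announcing the other, $e'$. Then $e$ would overlap a hyperarc added before $e'$, giving an endless sequence of ever earlier overlapping pairs. Finally, the best remaining hyperarc is eventually announced by all its nodes, so the exchange continues until none remains.

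### B. Local Optimal Algorithms

Give each node of $e\in M$ the price $y_v=w_e/|e|$, and give unmatched nodes the price $0$. Then $\sum_vy_v=W$.

*Proposition 2:* Under either algorithm, every hyperarc $h$ contains a node $v$ with $w_h\le\rho\,y_v$.

*Proof:* Suppose first that $|h|>\rho$, so that $\rho=\kappa$. Keep only one maximizing receiver for each sink of a maximizing session in (3). By (A1), this gives a hyperarc $h'\subset h$ with $|h'|\le\rho$ and $w_{h'}\ge w_h$. It outranks $h$ and remains as long as $h$ does, so $h$ is never added. Thus all members of $M$ have at most $\rho$ nodes, and it suffices to prove the claim when $|h|\le\rho$.

Let $e$ be the first added hyperarc that meets $h$, say at $v$. Since $h$ remained until then, $e$ ranks at least as high as $h$. Therefore
$$w_h\le w_e=|e|\,y_v\quad\text{(Algorithm 1)},\qquad w_h\le|h|\frac{w_e}{|e|}=|h|\,y_v\quad\text{(Algorithm 2)}.$$
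Both bounds are at most $\rho\,y_v$. □

*Theorem 1:* Under (A1), both algorithms satisfy $\sum_h\alpha_hw_h\le\rho W$ for every $\alpha\ge0$ obeying (2). In particular, $W$ is at least $1/\rho$ of the weight of any matching, and
$$\langle q,u\rangle\le W\qquad\forall u\in\mathcal F/\rho.\tag{5}$$

*Proof:* By Proposition 2 and (2),
$$\sum_h\alpha_hw_h\le\rho\sum_h\alpha_h\sum_{v\in h}y_v=\rho\sum_vy_v\sum_{h\ni v}\alpha_h\le\rho W.$$
The indicator vector of a matching obeys (2), and Proposition 1(i) gives (5). □

This proves [1, Ths. 3 and 4].

*Remark:* Some convention on ties is necessary. Join a hub $o$ to nodes $v_1,\dots,v_n$, attach a leaf to each $v_l$, and let all rates be $1$. Take unicast sessions from $o$ to $v_1$ and from each $v_l$ to its leaf, each with one unit queued at its source. Then $\kappa=2$, and all nonzero weights equal $1$. Choosing $(o,\{v_1,\dots,v_n\})$ gives $W=1$, whereas the optimum is at least $n$.

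### C. Stability at Constant Rates

The hypothesis of [1, Th. 5] is that $x+\epsilon\in\Lambda/\rho$ for a rate vector $\epsilon$ that is positive at every source. We need only the weaker condition
$$x+\epsilon\in\mathcal F/\rho.\tag{6}$$
This gives slack at the sources. We first spread it over all queues.

*Proposition 3:* If (6) holds, there are $u\in\mathcal F/\rho$ and $\delta\in(0,R/2]$ with $u\ge x+2\delta\mathbf 1$.

*Proof:* The nonnegative multiples of vectors in $\mathcal F$ form a convex cone. It contains the net outflow of a unit flow of any commodity over any link. By (A2) and connectedness, every node has a path to every sink. Adding along these paths shows that the cone contains every coordinate unit vector, and hence $\mathbf 1$. So $\gamma\mathbf 1\in\mathcal F/\rho$ for some $\gamma>0$.

Choose $\theta\in(0,1)$ with $x\le\theta(x+\epsilon)$, and set $u=\theta(x+\epsilon)+(1-\theta)\gamma\mathbf 1$ and $2\delta=(1-\theta)\gamma$. The entries of $u$ are at most $R$, so $2\delta\le R$. □

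From now on, let $B=2R\sqrt N$.

*Theorem 2:* Assume (A1), (A2) and (6), and let $A(\tau)=x$ in every slot. With $\delta$ as in Proposition 3, both algorithms satisfy
$$\|q(\tau)\|\le\max\Big\{\|q(0)\|,\ B+\frac{B^2}{2\delta}\Big\}\qquad\forall\tau\ge0 .$$

*Proof:* By Proposition 3 and (5), $\langle q,x\rangle\le W-2\delta\|q\|_1$. By Proposition 1(ii), $\langle q,d\rangle\ge W-B^2/4$. Since $0\le x\le u\le R\mathbf 1$, we also have $\|x-d\|\le B$. The weight $W$ cancels when we expand the square:
$$\|q+x-d\|^2\le\|q\|^2+2B^2-4\delta\|q\|_1 .$$
As $\|q\|_1\ge\|q\|$, the norm cannot increase when $\|q\|\ge B^2/(2\delta)$. Otherwise it increases by at most $B$. □

This proves [1, Th. 5] for constant rates, with a bound that holds in every slot.

### D. Random Traffic and Fading

The proof in [1] is written in expectation, in the framework of [3], [4], so we next cover that setting. Let the hyperarcs and their rates vary with $\tau$, subject to (A1) and the bounds $K$ and $R$. Write $\mathcal F(\tau)$ for the set $\mathcal F$ in slot $\tau$. Proposition 1 and Theorem 1 hold in each slot.

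*Theorem 3:* Let $A(\tau)\ge0$ and $u(\tau)\in\mathcal F(\tau)/\rho$ be arbitrary, and let $0<\delta\le R/2$. Define uncoupled single-server queues by
$$z(0)=0,\qquad z(\tau+1)=\big[z(\tau)+A(\tau)-u(\tau)+\delta\mathbf 1\big]^+ .\tag{7}$$
Then, under either algorithm and for every $n$,
$$\delta\sum_{\tau<n}\|q(\tau)\|_1\le\tfrac12\|q(0)\|^2+nB^2+B\sum_{\tau<n}\|z(\tau)\|_1 .\tag{8}$$

*Proof:* In slot $\tau$, let $a=\min\{z+A,\ u-\delta\mathbf 1\}$ entrywise, so that $z(\tau+1)=z+A-a$. By (4), the difference $p=q-z$ satisfies
$$p(\tau+1)=p+a-d,$$
in which the arrivals have cancelled. Since $\rho\ge2$, the entries of $u-\delta\mathbf 1$, and hence those of $a$, lie in $[-R,R]$. So $\|a-d\|\le B$. By (5), $\langle q,a\rangle\le W-\delta\|q\|_1$. With Proposition 1(ii), we obtain
$$\begin{aligned}\|p(\tau+1)\|^2-\|p\|^2&=2\langle q,a-d\rangle-2\langle z,a-d\rangle+\|a-d\|^2\\&\le2B^2-2\delta\|q\|_1+2B\|z\|_1 .\end{aligned}$$
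Summing over $\tau<n$ gives (8). □

Now let the channel state $S(\tau)$ take finitely many values $S$, with frequencies $\pi_S>0$. Each state satisfies (A1) and (A2), and the links of all states together connect the network. The capacity region is then defined by averaging flows over states. It is contained in $\bar{\mathcal F}=\sum_S\pi_S\mathcal F_S$, where $\mathcal F_S$ is the set $\mathcal F$ in state $S$.

We make the usual convergence assumption, as in [4].

- **(A3)** The arrivals have uniformly bounded second moments. For every $\zeta>0$ there is a $T$ with the following property. Over any $T$ consecutive slots, and conditionally on the past, the expected average of $A$ is within $\zeta$ of $x$ in each entry, and the expected frequency of each state $S$ is within $\zeta$ of $\pi_S$.

*Theorem 4:* In this model, assume (A3) and $x+\epsilon\in\bar{\mathcal F}/\rho$, with $\epsilon$ positive at every source. Then, from any fixed initial backlog, both algorithms satisfy
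$$\limsup_{n\to\infty}\frac1n\sum_{\tau<n}E\|q(\tau)\|_1<\infty .$$

*Proof:* The set $\bar{\mathcal F}$ is convex, has entries in $[-R,R]$, and contains $0$ and a positive multiple of the net outflow of each single-link flow. So the proof of Proposition 3 applies to it. It gives $\delta\in(0,R/2]$ and $u_S\in\mathcal F_S/\rho$ with $\sum_S\pi_Su_S\ge x+2\delta\mathbf 1$. Apply Theorem 3 with $u(\tau)=u_{S(\tau)}$. It remains to bound the time average of the mean of one coordinate of (7). This is the standard estimate for a single queue, which we include for completeness.

The coordinate obeys $z(\tau+1)=[z(\tau)+\xi(\tau)]^+$, where $\xi$ is the corresponding entry of $A-u+\delta\mathbf 1$. By (A3), we can divide time into blocks of some length $T$ so that $\sum\xi$ over each block has conditional mean at most $-\delta T/2$, given the past. Let $Z_l$ be the value of $z$ at the start of block $l$, and let $Y_l=\sum|\xi|$ over that block. Then $EY_l^2\le C$ for a constant $C$.

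In each slot, $z^2$ increases by at most $2z\xi+\xi^2$, and $z$ moves by at most $|\xi|$. Summing over the block,
$$Z_{l+1}^2\le Z_l^2+2Z_l\sum\xi+Y_l^2,\qquad\text{so}\qquad EZ_{l+1}^2\le EZ_l^2-\delta T\,EZ_l+C .$$
Since $Z_0=0$, the average of $EZ_l$ over any initial run of blocks is at most $C/(\delta T)$. Within block $l$ we have $z\le Z_l+Y_l$, and $EY_l\le\sqrt C$. Taking expectations in (8) completes the proof. □

## VI. Conclusion

We have given an elementary proof that the two local optimal algorithms of [1] stabilize every rate strictly inside $1/\min\{K,\kappa\}$ of the capacity region, in the model of that paper and with ties broken toward smaller hyperarcs. Node prices compare the greedy schedule with all feasible flows, and a one-slot expansion turns this comparison into a bound on the queues. Random traffic and fading enter only through a scalar queue. Since the proof uses just the node constraints (2), the guarantee also holds with the capacity region replaced by its fractional matching relaxation.
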